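# RankForest: Reducing Exact Density-Based Clustering over Sliding Windows to Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing methods for density-based clustering over sliding windows pay for every neighboring pair, depend on low-dimensional geometry, or change what a cluster is. This paper shows that none of these is necessary when points leave in arrival order. For any symmetric neighbor relation, *RankForest* maintains the exact DBSCAN clustering of a window of at most $N$ points, in $O(1)$ worst-case time per deletion and $O(T\log^2N+\tau^2\log N)$ amortized time per insertion. Here $\tau$ is the density threshold, and $T$ is the time a dynamic index needs for an update or for a range search cut off after $\tau$ answers.

The method rests on a structural theorem. Every stream of $m$ points has a set of $O(m(\tau+\log m))$ neighboring pairs, computable online, that preserves the clustering of every time interval. This size is optimal in the worst case. As one consequence, for constant $\tau$, intersecting disks of arbitrary radii can be clustered over a sliding window in $O(\log^6N)$ expected amortized time per update.

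## 1 INTRODUCTION

DBSCAN [11] groups the dense parts of a data set and discards the rest as noise. Its definition needs only a rule that says which pairs are neighbors, so it applies to locations, high-dimensional vectors and extended objects alike [22]. When such data arrive as a stream, the clusters of the most recent objects have to be kept up to date.

As an example, take a service that receives incident reports, each with a disk of uncertainty, and groups the overlapping reports of the past hour. A new report may overlap thousands of others. Most of those overlaps are redundant when it arrives, but some will hold a cluster together after older reports expire. The service needs to find these few without looking at the rest.

Incremental DBSCAN [10] and DISC [18] search the cluster again after a deletion. Gan and Tao [12] obtain polylogarithmic updates with a grid, in fixed dimension and for constant $\tau$, and their clusters are approximate outside the plane. DenForest, by Kim, Koo, Enkhbat and Moon [17], removes the search by weighting a spanning forest with expiration times. To know those times in advance, it replaces the cores of DBSCAN with *nostalgic cores*, which ignore later arrivals. It also still examines every neighbor of a new point. This leaves open whether the true clusters can be maintained with fast deletions and without enumerating neighborhoods.

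**Table 1: Update times.** The number of neighbors retrieved is $k$. Rows one and three are as reported in [17].

| Method | Clusters | Domain | Deletion | Insertion |
|---|---|---|---|---|
| [10], [18] | exact | $\mathbb R^d$ | $O(N(N^{1-1/d}+k))$ | $O(kN^{1-1/d}+k^2)$ |
| [12] | approximate if $d>2$ | fixed $d$, $\tau$ | polylog $N$ | polylog $N$ |
| DenForest [17] | modified | $\mathbb R^d$ | $O(\log N)$ | $O(N^{1-1/d}+k\log N)$ |
| **RankForest** | **exact** | **any relation** | $O(1)$ | $O(T\log^2N+\tau^2\log N)$ |

RankForest answers the question without any geometric assumption. It partitions the past into *rank paths*. Among the edges that join two cores for their whole lifetime, a new point needs only one per path. However many neighbors the point has, these edges reach only $O(\log N)$ paths in the amortized sense.

The contributions are the following.

- Exact DBSCAN with first-in-first-out deletions reduces to $O(\log^2N)$ index operations and $O(\tau^2\log N)$ further time per point, amortized (Theorem 1).
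- A subgraph with $O(m(\tau+\log m))$ edges preserves the clustering of all intervals of a stream of $m$ points. This is optimal in the worst case for $m\ge24\tau$ (Theorems 2 and 3).
- With arbitrary deletions, no deterministic black-box reduction of this kind exists, even if deletion times are announced (Theorem 4).
- Two reductions account for the terms of the running time. On a slightly enlarged relation, insertion-only clustering already yields an index (Theorem 5). A polynomial improvement of the $\tau^2$ term would solve the online vector-matrix-vector problem in truly subcubic time (Theorem 6).

Section 2 fixes the model. Section 3 proves the structural theorem, and Section 4 gives the algorithm. Section 5 studies its limits, Section 6 applies it, and Section 7 discusses earlier work.

## 2 BACKGROUND

### 2.1 Density-Based Clustering

Let $\sim$ be a symmetric and reflexive relation on a universe of points. The usual case is $p\sim q$ if and only if $\mathrm{dist}(p,q)\le\epsilon$. Fix an integer $\tau\ge1$.

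In a finite set of points, a point is a *core* if it has at least $\tau$ neighbors, itself included. A non-core is a *border* if it has a core neighbor, and is *noise* otherwise. A *cluster* is a connected component of the cores together with the adjacent borders. A labeling may assign a border to any one of its clusters. For $\tau=1$, the clusters are the connected components of the neighbor graph.

### 2.2 Sliding Windows

Points are identified with their arrival positions $1,2,\dots$, so smaller means older. Let $G$ be the neighbor graph of the stream, and let $\Gamma(p)$ be the set of neighbors of $p$, including $p$. Logarithms are to base two.

**Definition 1 (Window).** The window is an interval $[s,t]$ of at most $N$ positions, where $N\ge2$. An insertion increases $t$ by one, and a deletion increases $s$ by one.

The two operations may be interleaved in any way. This covers both count-based and time-based windows.

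### 2.3 Neighbor Search

**Definition 2 (Index).** An index stores a set of points under additions and removals. A search for $q$ emits the stored neighbors of $q$ one by one, in any order, and the caller may stop it early. The index has *cost* $T$ if, on sets of at most $2N$ points, creation, addition and removal take amortized time $O(T)$, and a search that emits $j$ points takes amortized time $O((1+j/\tau)T)$.

A randomized index must always answer correctly, and must meet these bounds in expectation on every fixed sequence of operations.

A dynamic structure that finds a single neighbor, with time $T_1$ per operation, gives $T=O(\tau T_1)$: remove each answer as it is found, and restore the answers afterwards. If that structure is randomized, we require that its answers not depend on its random choices.

## 3 RANKFOREST

### 3.1 Overview of RankForest

**Theorem 1.** Let $\sim$ be any symmetric reflexive relation with an index of cost $T$. The exact DBSCAN clustering of a sliding window of at most $N$ points can be maintained with

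$$O(T\log^2N+\tau^2\log N)$$

amortized time per insertion and $O(1)$ worst-case time per deletion. For the window, or for any suffix of it chosen at query time, one can

1. classify a point, and name a core neighbor of a border, in $O(1)$ time;
2. count the clusters, or test whether two cores share a cluster, in $O(\log N)$ time;
3. label all points in $O(N)$ time.

The structure uses $O(N(\tau+\log N))$ words, plus indexes that hold $O(N\log N)$ points in total. It is deterministic if the index is. Otherwise the insertion bound holds in expectation for every fixed stream.

The proof has two parts. This section sets aside $O(\tau)$ edges per point that decide who is a core, and then sparsifies the remaining edges. Section 4 finds the surviving edges with the index. Throughout this section, the stream has $m$ points.

### 3.2 Short and Long Edges

Let $B(p)$ be the $\tau$ youngest points of $\Gamma(p)\cap[1,p]$, and let $F(p)$ be the $\tau$ oldest points of $\Gamma(p)\cap[p,m]$. If there are fewer than $\tau$, take them all. Both sets contain $p$. Put $L(p)=B(p)\cup F(p)$.

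**Definition 3 (Short and long edges).** An edge $uv$ with $u<v$ is *short* if $u\in B(v)$ or $v\in F(u)$, and is *long* otherwise.

There are at most $2(\tau-1)m$ short edges. The type of an edge is known as soon as its younger end arrives.

**Lemma 1.** Let $I$ be an interval, and let $p\in I$.

(a) The point $p$ is a core of $I$ if and only if $|L(p)\cap I|\ge\tau$.

(b) If $p$ is not a core of $I$, then $\Gamma(p)\cap I\subseteq L(p)$.

(c) If $I$ contains both ends of a long edge, then both are cores of $I$.

*Proof.* Suppose that some $q\in\Gamma(p)\cap I$ lies outside $L(p)$. If $q<p$, then $B(p)$ consists of $\tau$ points of $(q,p]$. If $q>p$, then $F(p)$ consists of $\tau$ points of $[p,q)$. Either way, $|L(p)\cap I|\ge\tau$ and $p$ is a core. This proves (b) and (c), and also (a) in this case. If there is no such $q$, then $\Gamma(p)\cap I=L(p)\cap I$, and (a) is immediate. □

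A point can gain and lose core status repeatedly. By (c), these changes never affect a long edge.

### 3.3 Rank Paths

For $u\le t$, let $D_t(u)$ be the set of points reachable from $u$ by long edges inside $[u,t]$. This set can only grow with $t$.

If $u<x\le t$, then $D_t(x)$ is connected and lies in $[u,t]$. It is therefore either contained in $D_t(u)$ or disjoint from it. Consequently, the sets $D_t(u)$ are the subtrees of a rooted forest in which every parent is older than its children. This is the *elimination forest* [20] of the long edges at time $t$.

**Definition 4 (Rank path, after [13]).** The *rank* of $u$ at time $t$ is $\lfloor\log|D_t(u)|\rfloor$. The *rank paths* are the components that remain after deleting every forest edge between different ranks.

A node of rank $r$ has at most one child of rank $r$, since two would give it more than $2^{r+1}$ descendants. The components are thus paths. Ranks never decrease toward the root, so two nodes of equal rank on different rank paths have disjoint subtrees.

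**Definition 5 (Representatives).** Consider the rank paths at time $v-1$. From each path that contains a long neighbor of $v$, take the youngest such neighbor. These points form the set $R(v)$. The edges $yv$ with $y\in R(v)$ are called *selected*.

The next two lemmas show that the selected edges are few and that they can replace all the long edges.

**Lemma 2.** $\sum_{v\le m}|R(v)|\le m(2\log m+1)$.

*Proof.* Fix $v$, and consider the members of $R(v)$ that have rank $r$ at time $v-1$. Let $z$ be the youngest of them, and let $y$ be any other. They lie on different rank paths, so $D_{v-1}(y)$ and $D_{v-1}(z)$ are disjoint sets of at least $2^r$ points each.

Since $y<z$, both sets lie in $[y,v]$, and the long edges $yv$ and $zv$ join them. Hence $|D_v(y)|\ge2^{r+1}$, and the rank of $y$ increases.

There are at most $\log m+1$ ranks. So all but at most $\log m+1$ members of $R(v)$ increase in rank when $v$ arrives. Ranks never decrease over time, so each point increases in rank at most $\log m$ times. Summing over $v$ gives the bound. □

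**Lemma 3.** The ends of every long edge $uv$, with $u<v$, are joined by a path of selected edges inside $[u,v]$.

*Proof.* We use induction on $v$. Let $y\in R(v)$ be the representative of the rank path of $u$ at time $v-1$. Then $y\ge u$, and both lie on one rank path, so $y\in D_{v-1}(u)$. Thus a path of long edges joins $u$ to $y$ inside $[u,v-1]$. By induction, each of its edges can be replaced with selected edges inside that interval. Append the selected edge $yv$. □

**Example 1.** Let $\tau=1$, so that all edges are long, and let the edges be $\{1,2\},\{1,3\},\{2,4\},\{3,4\}$. When point 4 arrives, its two neighbors already share a cluster. Yet both of its edges are needed after point 1 leaves. Points 2 and 3 lie on different paths of rank 0, so both edges are selected. In a complete graph, by contrast, the forest is a single chain, and each arrival selects at most $\log m+1$ edges.

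### 3.4 The Skeleton

**Definition 6 (Skeleton).** The skeleton $H$ is the subgraph of $G$ formed by the short edges and the selected edges. Each point remains its own neighbor in $H$.

**Theorem 2.** The skeleton has $O(m(\tau+\log m))$ edges, and the edges from $v$ to older points depend only on the first $v$ points. For every interval $I$, DBSCAN gives the same cores, clusters and noise on $H[I]$ as on $G[I]$.

*Proof.* The size follows from Lemma 2, and the online property follows from the definitions. By Lemma 1(a), the cores agree. By Lemma 1(b), a non-core has the same neighbors in both graphs.

It remains to connect, through cores of $H[I]$, the ends of any edge $uv$ between two cores of $G[I]$. A short edge is itself in $H$. For a long edge, Lemma 3 gives a path of selected edges inside $I$. These edges are long, so every point on the path is a core by Lemma 1(c). □

## 4 OPERATIONS OF RANKFOREST

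We first build an insertion-only structure on $m\le2N$ points that represents all suffixes of the stream at once. Deletion then only changes the suffix that is queried.

### 4.1 Insertion

At time $t$, let $c(p)$ be the $\tau$-th largest element of $L(p)\cap[1,t]$, or $0$ if there is none. This value never decreases. It is at most $p$, because at most $\tau-1$ elements of $L(p)$ exceed $p$. By Lemma 1(a), for every $s\ge1$,

$$p\text{ is a core of }[s,t]\iff c(p)\ge s.\tag{1}$$

When $p$ arrives, $c(p)$ encodes the core-expiration time of DenForest. Here it may rise afterwards.

Call $p$ *permanent* once $\tau$ points of $F(p)$ have arrived, and *pending* before that. A permanent point has $c(p)=p$. When $v$ arrives, its long neighbors are exactly its permanent neighbors outside $B(v)$.

#### 4.1.1 Maintaining the Rank Paths

In a forest whose parents are older than their children, $\mathrm{merge}(x,y)$ arranges the union of the root paths of $x$ and $y$ into one path sorted by age. All other nodes keep their parents. We use the following result of Georgiadis, Kaplan, Shafrir, Tarjan and Werneck.

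**Fact 1** ([13], Section 3, in particular Lemma 2). Starting from an empty forest, $m$ insertions of isolated nodes and $j$ merges can be performed deterministically in $O((m+j)\log m)$ time and $O(m)$ space. Every node holds a pointer to a header that identifies its rank path, and these pointers change $O(m\log m)$ times in total.

We number the headers in order of creation. This gives every rank path a name of $O(\log N)$ bits.

**Lemma 4.** The elimination forest at time $v$ is obtained from the one at time $v-1$ by inserting $v$ and performing $\mathrm{merge}(v,y)$ for all $y\in R(v)$.

*Proof.* Let $A$ be the union of the old root paths of the long neighbors of $v$. Each such neighbor lies on the root path of its representative, so $A$ is also the union of the root paths of $R(v)$. The merges arrange $A\cup\{v\}$ into one sorted path and change no other parent.

If $u\notin A$, then $D_{v-1}(u)$ contains no long neighbor of $v$, so $D_v(u)=D_{v-1}(u)$.

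If $u\in A$, then $D_v(u)$ consists of $v$ and those long-edge components of $[u,v-1]$ that contain a long neighbor of $v$. Such a component equals $D_{v-1}(a)$ for its oldest point $a$, where $a\in A$ and $a\ge u$. Conversely, for every $a\in A$ with $a\ge u$, the set $D_{v-1}(a)$ lies in such a component. Hence

$$D_v(u)=\{v\}\cup\bigcup_{a\in A,\ a\ge u}D_{v-1}(a).$$

In both cases, $D_v(u)$ is the subtree of $u$ after the merges. □

#### 4.1.2 The Procedure

Besides the elimination forest, RankForest keeps the following.

- The *arrival tree* is a balanced binary tree over the positions $1,\dots,2N$. Each node has an index of the arrived points in its range.
- The *pending index* holds the pending points.
- The *path trie* is a binary trie of height $O(\log N)$. It holds each permanent point $p$ under the key (name of the rank path of $p$, position $p$). Each node has an index of the points below it.
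- The *core forest* $\mathcal M$ is an edge-weighted forest stored in link-cut trees [24].
- Each point $p$ stores its short edges, the arrived part of $L(p)$ in sorted order, and $c(p)$. It also stores an *anchor*, which is a short neighbor with the largest value of $c$.

Indexes and trie nodes exist only while they are nonempty. A new point $v$ is processed in five steps.

**STEP 1 (Finding $B(v)$).** Descend the arrival tree. At each internal node, search the younger child for up to $\tau$ answers. If $\tau$ answers are found, move to that child. Otherwise save the answers and move to the older child. At the leaf, save its point if it is a neighbor.

The $\tau-1$ youngest earlier neighbors of $v$ always lie among the saved points or below the current node. So $B(v)$ can be extracted from the saved points.

**STEP 2 (Finding pending neighbors).** List the set $P(v)$ of all neighbors of $v$ in the pending index. These are exactly the points $u<v$ with $v\in F(u)$. Record the short edges from $v$ to $P(v)\cup(B(v)\setminus\{v\})$.

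**STEP 3 (Finding $R(v)$).** To *test* a trie node, search its index for up to $\tau$ answers. The test is positive if some answer lies outside $B(v)$. At most $\tau-1$ stored points belong to $B(v)$, so the test is positive exactly when the node holds a long neighbor of $v$.

Traverse the trie from the root. Within the name bits, enter every positive child. Within the position bits, enter only the youngest positive child. The leaves reached form $R(v)$, and the number of tests is $O((1+|R(v)|)\log N)$.

**STEP 4 (Updating points and paths).** Update the elimination forest by Lemma 4, and move each permanent point whose path name changed to its new key. Append $v$ to $L(u)$ for all $u\in P(v)$, and update $c$ on $P(v)\cup\{v\}$. Add $v$ to the arrival tree and to the pending index. Then move every point of $P(v)\cup\{v\}$ that is now permanent from the pending index to the trie.

**STEP 5 (Offering edges).** *Offer* every new selected edge, and every short edge incident to $P(v)\cup\{v\}$. To offer $pq$, add it to $\mathcal M$ with weight $\min\{c(p),c(q)\}$. If this closes a cycle, possibly of length two, drop a lightest edge of the cycle. When a short edge is offered, each end also replaces the anchor of the other if it has a larger value of $c$, or if there is no anchor yet.

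**Lemma 5.** At time $t$ and for every $s\ge1$, the edges of $\mathcal M$ with weight at least $s$ form a spanning forest of the subgraph of $G$ induced by the cores of $[s,t]$.

*Proof.* The exchange rule keeps $\mathcal M$ a maximum spanning forest of the multigraph of all offers. Hence its edges of weight at least $s$ have the same components as the offers of weight at least $s$.

We claim that the heaviest offer of each skeleton edge $pq$ has the current weight $\min\{c(p),c(q)\}$. No offer is heavier, since $c$ never decreases. A short edge is offered when it is created and whenever $c$ changes at either end. A long edge $uv$ with $u<v$ has $c(u)=u<\min B(v)\le c(v)$ from its creation on, so its weight never changes. This proves the claim.

By (1), the edges with an offer of weight at least $s$ are therefore the skeleton edges between cores of $[s,t]$. Theorem 2 completes the proof. □

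#### 4.1.3 Time Complexity of Insertion

**Lemma 6.** Inserting $m\le2N$ points takes $O(m(T\log^2N+\tau^2\log N))$ time.

*Proof.* The arrival tree receives $O(\log N)$ additions and truncated searches per point.

A point belongs to $P(v)$ for at most $\tau-1$ arrivals $v$. Thus the $m$ searches of Step 2 emit fewer than $\tau m$ points, and all work on the pending index takes $O(mT)$ time.

By Lemma 2, Step 3 makes $O(m\log^2N)$ tests in total. By Lemma 2 and Fact 1, the merges take $O(m\log^2N)$ time and change $O(m\log N)$ keys. Each new or changed key causes $O(\log N)$ index updates.

Each point belongs to $P(v)\cup\{v\}$ at most $\tau$ times, so each short edge is offered at most $2\tau$ times. Hence there are $O(m(\tau^2+\log N))$ offers, and each takes $O(\log N)$ time.

Finally, if every set of points is processed in sorted order, the sequence of index operations does not depend on the order in which answers are emitted. The bound therefore also holds in expectation for a randomized index. □

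### 4.2 Deletion and Queries

*Proof of Theorem 1.* A deletion increments $s$ and does nothing else.

When a point arrives while $2N$ points are stored, discard the structure and reinsert the current window, renumbered from 1. At least $N$ arrivals separate two such restarts, so every point is inserted at most twice. Lemma 6 now gives the insertion bound. Each point lies in $O(\log N)$ indexes and there are $O(\tau N)$ short edges, which gives the space bound.

Let the queried suffix be $[s,t]$. Cores are recognized by (1). By Lemma 1(b), all edges of a non-core inside $[s,t]$ are short. So a non-core is a border exactly when it has an anchor $a$ with $c(a)\ge s$.

By Lemma 5, two cores share a cluster exactly when $\mathcal M$ has a path between them with no weight below $s$. Link-cut trees test this in $O(\log N)$ time. By the same lemma, the number of clusters is

$$|\{p:c(p)\ge s\}|-|\{e\in\mathcal M:\mathrm{weight}(e)\ge s\}|.$$

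Two balanced search trees with subtree counts provide these numbers within the stated bounds. One scan of $\mathcal M$ and the anchors labels all points. □

### 4.3 Updates by Strides

**Corollary 1.** Suppose that the stream is divided into strides and that the window never meets more than $h$ of them. If every queried suffix begins at the start of a stride, the amortized insertion time is $O(T\log^2N+\tau\min\{\tau,h\}\log N)$.

*Proof.* Offer every edge when it is created. Offer the short edges of $p$ again only when $c(p)$ reaches or passes a further stride start in the current window. This happens at most $h$ times for each $p$, so there are $O(\tau\min\{\tau,h\})$ offers of short edges per point, amortized.

For every $s$ that can still be queried, the edges and anchors around $p$ are refreshed at the moment $c(p)$ reaches $s$. Lemma 5 and the border test therefore remain valid for that $s$. Appending to $L(p)$ and updating $c(p)$ take $O(\log N)$ time, so the remaining work is within the bound. □

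## 5 LIMITS OF THE REDUCTION

### 5.1 Size of the Skeleton

**Theorem 3.** For every $\tau\ge1$ and $m\ge24\tau$, there is a stream of $m$ points for which every subgraph that preserves the clustering of all intervals has $\Omega(m(\tau+\log m))$ edges.

*Proof.* For $\tau\ge2$, take disjoint cliques of $\tau$ points, padded with isolated points. Removing any edge destroys a core, so $\Omega(m\tau)$ edges are needed.

For a second stream, let $b=\lfloor\log(m/3)\rfloor$. List the vertices $0,\dots,2^b-1$ of the $b$-dimensional hypercube in numerical order. Put two helpers in each gap between consecutive vertices. If $\tau>2$, join one helper to the $\tau-2$ cube vertices just before the gap and the other to the $\tau-2$ just after it, as far as they exist. Pad with isolated points. Every helper is isolated or is never a core.

Take a cube edge $\{i,i+2^j\}$ with $2^j\ge\tau$, and the interval of the stream from one end to the other. Both ends are cores of this interval, so they share a cluster. No other cube edge in the interval changes bit $j$, so this edge must be kept.

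There are $2^{b-1}(b-\lceil\log\tau\rceil)=\Omega(m\log(m/\tau))$ such edges. Since $\tau+\log(m/\tau)=\Theta(\tau+\log m)$, one of the two streams gives the claim. □

### 5.2 Order of Deletions

Kim et al. attribute slow deletion to unpredictable expiration times. Once neighborhoods are too large to enumerate, predictability alone is not enough.

**Theorem 4.** Let $\tau=1$, and allow deletions in any order, with each deletion time announced at insertion. A deterministic algorithm that counts clusters, and learns the relation only through indexes, needs $\Omega(N)$ emitted answers per update, amortized, on some input.

*Proof.* Insert $N-1$ pairwise nonadjacent leaves. In each of at least $N$ rounds, insert a new center adjacent to all leaves, ask for the number of clusters, and delete the center.

Suppose that the algorithm answers before the center and some leaf $x$ have appeared together as a search point and its answer. All its observations remain valid if that one edge is removed, but the count changes from one to two. So every round needs $N-1$ answers. □

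### 5.3 The Index Term

Enlarge $\sim$ to a relation $\sim^+$ on three kinds of points: *items* $(p,i)$, *probes* $q$ and *erasers* $i$. Here $p$ and $q$ are original points, and $i$ is an integer tag.

- Two items are neighbors when their tags agree.
- All probes and erasers are neighbors of one another.
- The item $(p,i)$ is a neighbor of the eraser $i$, and of each probe $q$ with $p\sim q$.

Two indexes for $\sim$, together with dictionaries, give an index for $\sim^+$ of cost $O(T+\tau\log N)$.

**Theorem 5.** Suppose that the number of connected components of $\sim^+$ can be maintained under insertions alone, on streams of $O(N)$ points, in expected amortized time $K$. Then, for $\tau=1$, the relation $\sim$ has a randomized index of cost $O(K\log N)$.

*Proof.* A *detector* is a copy of the given algorithm that starts with the eraser $0$. To add $p$, insert an item $(p,i)$ with a fresh positive tag. The item is *live* while it is isolated, and it is removed by inserting its eraser. Inserting a probe $q$ lowers the count exactly when $q$ has a live neighbor, and all such neighbors cease to be live.

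Place the stored points at the leaves of a balanced binary tree with $2N$ leaves. Each node has a detector for the points below it, created on demand. To list all neighbors of $q$, probe the root, and recursively probe both children of every node whose count drops. Afterwards, add each listed point again along its root path. Listing $j$ neighbors takes $O(1+j\log N)$ insertions.

Between operations, restart from its live items any detector that has received more than $8N$ insertions. This keeps all streams of length $O(N)$ and costs only a constant factor.

To allow early stopping, draw $\xi_p$ uniformly from $(0,1)$ for each stored point. Give $p$ the level $\min\{\lfloor\log(1/\xi_p)\rfloor,\lceil\log2N\rceil\}$, and keep one tree per level. A search lists whole levels from the highest down, for as long as the caller asks for answers.

Suppose that the caller stops after $j\ge1$ answers and that $q$ has $k>j$ neighbors. The highest level holds at most one point in expectation. A neighbor $p$ on a lower level is listed only if $\xi_p<2\xi^*$, where $\xi^*$ is the $j$-th smallest value among the other $k-1$ neighbors. Since $\mathbb E[\xi^*]=j/k$, at most $2j+1$ neighbors are listed in expectation. If $k\le j$, the same bound is trivial.

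A search thus takes $O((1+j)K\log N)$ expected amortized time, and an update takes $O(K\log N)$. □

For $\tau=1$, Theorems 1 and 5 show that three tasks have the same expected cost, up to polylogarithmic factors and constant factors in $N$: neighbor search for $\sim$, insertion-only clustering for $\sim^+$, and sliding-window clustering for $\sim^+$. We do not claim this equivalence without the enlargement.

### 5.4 The Density Term

**Theorem 6.** Let a Boolean $k\times k$ matrix $M$ be given, followed online by $k$ pairs of Boolean vectors $(x_j,y_j)$. With $O(k^2)$ total work, the Boolean products $x_j^{\mathsf T}My_j$ can be read online from the cluster counts of a stream of $7k$ points, where $\tau=3k+1$, $N=5k$ and $T=O(k)$.

*Proof.* The *main points* are a clique of $k$ rows and a clique of $k$ columns. A row and a column are adjacent when their entry of $M$ is 1. For $j=1,\dots,k$, add the following points.

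- $z_j$ is isolated.
- $o_j$ is adjacent to all main points.
- $g_j$ is adjacent to each main point whose row or column has at most $k-j$ ones.
- $a_j$ is adjacent to the rows chosen by $x_j$ and the columns chosen by $y_j$.
- $b_j$ is adjacent to the main points that are not adjacent to $a_j$.

The stream begins with $z_1,o_1,\dots,z_k,o_k$. It continues with the $g_j$ and the main points, and ends with $a_1,b_1,\dots,a_k,b_k$. The window holds the last $5k$ points.

Consider the moment after $a_j$ arrives. A main point has $k$ neighbors in its own clique, and $k$ among the other clique and the $g_i$. It has $k-j+1$ neighbors among the $o_i$, and $j-1$ among the earlier pairs $a_i,b_i$. That makes $3k$, so it is a core exactly when it is adjacent to $a_j$. Every other point has at most $2k+1<\tau$ neighbors.

If either vector is zero, the product is 0. Otherwise there is one cluster when the product is 1, and two when it is 0. The relation is a table with $O(k^2)$ entries, filled online, and a linear scan is an index of cost $O(k)$. □

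An amortized update and counting time of $(T+\tau^{2-\delta})N^{o(1)}$ for all relations, with $0<\delta<1$, would therefore solve the online vector-matrix-vector problem [14] in $k^{3-\delta+o(1)}$ time. Taking $M$ to be an adjacency matrix and $x_j=y_j$ to be its $j$-th row detects triangles. So a combinatorial algorithm with that bound would give truly subcubic combinatorial Boolean matrix multiplication [25]. This is a reduction, not an unconditional lower bound.

## 6 APPLICATIONS

**Corollary 2.** Exact sliding-window DBSCAN supports the deletions and queries of Theorem 1 with the following amortized insertion times.

(a) For planar disks of arbitrary radii, with intersection as the relation, the expected time is $O(\tau\log^6N+\tau^2\log N)$.

(b) For axis-parallel boxes in fixed dimension, with intersection as the relation, the time is $\tau\log^{O(1)}N+O(\tau^2\log N)$.

(c) For Euclidean points in fixed dimension $d\ge2$, and any fixed $\gamma>0$, the time is $O(\tau N^{1-2/(\lceil d/2\rceil+1)+\gamma}+\tau^2\log N)$.

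*Proof.* Apply Theorem 1 with $T=O(\tau T_1)$.

For (a), weight each center by its negated radius. A disk meets some stored disk exactly when it meets its additively weighted nearest neighbor. With ties broken consistently, this search has $T_1=O(\log^4N)$ in the expected amortized sense [16, 19].

For (b), box intersection is orthogonal range searching in twice the dimension, for which $T_1$ is polylogarithmic [27].

For (c), lift the balls to halfspaces in $\mathbb R^{d+1}$. The dynamic structure of [2], with query and update times balanced, has $T_1=O(N^{1-2/(\lceil d/2\rceil+1)+\gamma/2})$. □

Even for $\tau=1$, part (a) extends to sliding windows the $O(\log^6N)$ bound that Kaplan et al. [15] proved for insertions alone. Wang's faster search structure [26] lowers both bounds to $O(\log^5N\log\log N)$. The best published bound we know of that permits both insertions and deletions of disks of arbitrary radii is about $N^{7/8}$ [7], and it allows deletions in any order.

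Part (b) gives a concrete separation. Under arbitrary deletions, counting the components of boxes in $\mathbb R^3$ needs $N^{1-o(1)}$ time per operation unless the Strong Exponential Time Hypothesis fails [1, 7].

Since Theorem 1 accepts any relation, it also combines with hashing in high dimensions.

**Corollary 3.** Fix $\alpha>1$, a stream in Euclidean $\mathbb R^d$ and its deletion schedule, where $d$ is arbitrary. A clustering can be maintained with the deletions and queries of Theorem 1, and expected amortized insertion time $O(\tau dN^{1/\alpha^2+o(1)}+\tau^2\log N)$. For each window, with probability at least $1-1/N$:

- the cores of each exact cluster at radius $\epsilon$ are cores of one reported cluster;
- the cores of each reported cluster are cores of one exact cluster at radius $\alpha\epsilon$.

*Proof.* Andoni and Indyk [4] give random hash functions, computable in $dN^{o(1)}$ time, with two properties. Pairs within distance $\epsilon$ collide with probability at least $N^{-1/\alpha^2-o(1)}$. *Far* pairs, at distance above $\alpha\epsilon$, collide with probability at most $1/N$.

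Draw $\lambda=N^{1/\alpha^2+o(1)}$ such functions, so that a pair within distance $\epsilon$ avoids all collisions with probability at most $N^{-3}$. Let $p\sim q$ if the pair is not far and collides under some function. With probability at least $1-1/N$, the graph of $\sim$ on the window lies between the neighbor graphs for $\epsilon$ and $\alpha\epsilon$. Adding edges preserves cores and their connectivity, so the exact clustering for $\sim$ has both properties.

An index keeps one dictionary per function. A search scans the buckets of its point, skipping repeats and far points. Apart from the far points, its cost is $\tau d\lambda N^{o(1)}$.

During one insertion, each index is searched $O(1)$ times, and each stored point lies in $O(\log N)$ indexes. The new point has at most $2\lambda$ collisions with far stored points in expectation. Far points therefore add only $O(d\lambda\log N)$ expected time. □

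## 7 RELATED WORKS

The closest work is DenForest [17], from which the core forest and its weights are adapted. Spanning forests weighted by time are also standard for windows over explicit edge streams [3, 9, 29]. Those methods process every edge, and a window of $N$ points can have $\Theta(N^2)$ edges.

Treating earlier and later neighbors separately, and noticing that enough later neighbors fix the status of a point for good, goes back to outlier detection on streams [5]. Extra-N [28] also exploits predictable expiration. Shin, Shomorony and Macgregor [23] maintain a hashing-based variant of DBSCAN under arbitrary updates, but not its exact clusters. Chan, Pătraşcu and Roditty [8] reduce geometric connectivity under arbitrary updates to range searching, with polynomial update times.

Rank paths, their maintenance, and the charging of work to rank increases are due to Georgiadis et al. [13]. In their setting, the merges are given as input. The new step here is to use the paths to discover which merges an implicitly given dense graph requires. The path trie extends the tree of search structures that Kaplan et al. [15] build over connected components.

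In Section 5, the hypercube stream resembles extremal constructions for ordered graphs [21]. The random levels are a standard sampling device in range searching [6]. The row and column gadget follows known reductions to subgraph connectivity [1, 14].

## 8 CONCLUSION

When points leave in arrival order, exact DBSCAN needs only polylogarithmically many index operations per point, amortized, plus a term quadratic in the density threshold. This holds for every symmetric neighbor relation and every neighborhood size, and a deletion takes constant time. The results are theoretical, and RankForest has not been evaluated experimentally. It remains open whether the factor $\log^2N$ can be reduced.
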